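\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}

\title{The Expansion Threshold of Every Symmetric Potential\\ in High-order Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

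\begin{document}
\maketitle

\begin{abstract}
Ke and Honorio proposed hyperedge expansion as the property that governs exact inference with potentials of order $m$, and analyzed the parity potential. We determine how much expansion is needed for every nonconstant symmetric potential of even order $m\ge4$, when the hypergraph is arbitrary and the binary labels are random. Each potential has a computable integer exponent $\alpha$. Some hypergraphs with expansion $\Omega(n^\alpha)$ defeat every estimator, while a polynomial-time algorithm succeeds on all hypergraphs whose expansion is larger by a polylogarithmic factor. Let $c$ be the least number of labels that can force the value of the potential. If $c\le m/2+1$, the expansion needed for error probability $1/n$ is exactly $\Theta(n^{m/2-c}\log^c n)$. For the Potts potential this is $\Theta(n^{m/2-2}\log^2 n)$. As a consequence, the condition of Ke and Honorio extends to a potential if and only if $c\ge m/2$.
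\end{abstract}

\section{Introduction}

\emph{Structured prediction} is the task of assigning many labels at once, from noisy evidence about how they interact. Image segmentation, community detection and sequence tagging are familiar instances. When each interaction involves $m$ entities, it is modeled by a hyperedge of an $m$-uniform hypergraph $\G=([n],\E)$, and inference in the resulting Markov random field takes the form
\begin{equation}\label{eq:mrf}
\operatorname*{maximize}_{y\in\{0,1\}^n}\quad \sum_{v\in[n]}\theta_v(y_v)+\sum_{e\in\E}\theta_e\big((y_v)_{v\in e}\big).
\end{equation}
The high-order potentials $\theta_e$ are often \emph{symmetric}: they depend only on the number of ones in $e$. For example, the Potts potential rewards a hyperedge whose labels all agree, and its truncated version tolerates a few dissenting labels \citep{kohli}.

\subsection{Inference with General Potentials}

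\citet{globerson} treated the pairwise case of \eqref{eq:mrf} as the recovery of true labels from noisy edge and node observations on a grid. \citet{foster} considered graphs with suitable tree decompositions. \citet{abbe} and \citet{bello} obtained exact recovery on expanders.

\citet{ke} carried this program to hypergraphs. They defined a Cheeger constant $\phi_\G$ on the vertex sets of size $m/2$, and proposed it as the structural property behind general high-order inference. For noisy parities, they state that $\phi_\G=\Omega(n(\log n)^{1/(2m)})$ gives exact recovery with probability $1-O(1/n)$. \citet{ghkm} also work with parities on arbitrary hypergraphs. Given $n^{m/2}\operatorname{polylog}n$ hyperedges, they identify the corrupted observations outside a small discarded fraction. Both analyses use the fact that the parity of a hyperedge is the product of the parities of its halves. The Potts potential has no such factorization.

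\begin{problem}[General Potentials]
For which potentials does hyperedge expansion guarantee efficient exact recovery on every hypergraph?
\end{problem}

\subsection{Inference and the Limits of Expansion}

Other potentials have been studied on random hypergraphs, where the choice of potential has a mild effect. \citet{ahn} showed that Potts and parity observations both require $\Theta(n\log n)$ random hyperedges. \citet{zhang} treated general hypergraph block models. \citet{bogdanov} showed that a noisy copy of the labels can be amplified to exact recovery for general predicates on a random hypergraph.

Arbitrary hypergraphs behave differently. Suppose that every hyperedge through a vertex $v$ also contains two fixed vertices. With probability $1/2$ these two have different labels, and then no Potts observation depends on the label of $v$. Such a hypergraph can still have expansion of order $n^{m/2-2}$. This obstruction does not exist for parity.

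\begin{problem}[Limits of Expansion]
For a given potential, how large can $\phi_\G$ be while exact recovery remains impossible?
\end{problem}

\noindent\textbf{Summary of results.} Write $m=2k$, and let $c$ be the least number of labels that can force the value of the potential. The full statement is Theorem~\ref{thm:main}.
\begin{itemize}
\item We associate a computable integer $\alpha\in[1-k,k-1]$ with every nonconstant symmetric potential. We construct hypergraphs with $\phi_\G=\Omega(n^\alpha)$ on which every estimator fails with constant probability. If $c\le k+1$ then $\alpha=k-c$, and otherwise $\alpha\le-1$.
\item We give matching two-stage algorithms that run in polynomial time. For $c\le k+1$, the threshold for error probability $1/n$ is $\Theta(n^{k-c}\log^c n)$. For $c>k$, the error vanishes as soon as $\phi_\G/n^\alpha\to\infty$.
\item We deduce that the condition of \citet{ke} is sufficient exactly when $c\ge k$. If the labels are worst-case instead of random, it fails for every two-valued symmetric potential of order $m\ge6$ other than parity.
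\end{itemize}

\section{Preliminaries}

We fix an even order $m=2k\ge4$. For a vector $u$ and a set $T$ of coordinates, let $u(T)=\sum_{v\in T}u_v$. The symbols $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $m$ and on the parameters $f,q$ below, as do the constants in $\gtrsim$, $\asymp$ and $\Theta$. We always take $n$ sufficiently large.

\subsection{Potential Definitions}

A \emph{potential} is a nonconstant function $f:\{0,\dots,m\}\to(-1,1)$, which we view as a word with $m+1$ letters. Fixing $j$ labels of a hyperedge, $t$ of them equal to one, leaves the subword
\[
F_j(t):=\big(f(t),f(t+1),\dots,f(t+m-j)\big),\qquad 0\le t\le j\le m.
\]

\begin{definition}[Certificate Size and Linear Range]
The \emph{certificate size} $c\in[1,m]$ is the least $j$ for which some $F_j(t)$ is a constant word. The \emph{linear range} $\gamma$ is the largest $j\le m-1$ for which there is a prime $\ell$ with
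\begin{equation}\label{eq:linear}
F_j(t)=F_j(t')\ \Longrightarrow\ t\equiv t'\pmod \ell .
\end{equation}
We fix such a prime $\ell$ for $j=\gamma$.
\end{definition}

The word $F_\gamma(t)$ is a prefix of $F_j(t)$ for $t\le j\le\gamma$, so \eqref{eq:linear} holds for all $j\le\gamma$. The next lemma says that every potential behaves linearly until one reaches a certificate or passes the middle of the hyperedge. It replaces the factorization of parity.

\begin{lemma}[Linearity up to the Middle]\label{lem:period}
We have $\min(c,k+1)\le\gamma\le c$.
\end{lemma}

\begin{proof}
If $F_c(t)$ is constant and $j>c$, then $F_j(t)=F_j(t+1)$. Hence $\gamma\le c$.

Now let $j=\min(c,k+1)\le m-1$ and $\lambda=m-j+1\ge k$. Call $d\ge1$ a \emph{shift} if $F_j(t)=F_j(t+d)$ for some $t$. Equivalently, $f$ has a subword of length $\lambda+d$ with period $d$. The number $1$ is not a shift, because no $F_{j-1}(t)$ is constant.

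Take shifts $d,d'$ and put $g=\gcd(d,d')$. Their two subwords overlap in at least
\[
(\lambda+d)+(\lambda+d')-(m+1)\ge d+d'-1
\]
positions. By the theorem of \citet{finewilf}, a word with periods $d,d'$ and length at least $d+d'-g$ has period $g$. So the overlap has period $g$. It contains a full period of the first subword and $g\mid d$, so that whole subword has period $g$. Thus $g$ is a shift.

It follows that either there are no shifts or their greatest common divisor exceeds $1$. In both cases \eqref{eq:linear} holds for some prime.
\end{proof}

\subsection{The Inference Task}

\begin{definition}[Structured Prediction with Potential $f$]
\textbf{Known:} an $m$-uniform hypergraph $\G=([n],\E)$, a potential $f$, and $q\in(0,1/2)$.
\textbf{Unknown:} a uniformly random $y\in\{0,1\}^n$.
\textbf{Observation:} for each $e\in\E$, a sign $X_e\in\{-1,+1\}$ with mean $f(y(e))$; for each vertex $v$, a bit $z_v$ that differs from $y_v$ with probability $q$. All observations are independent given $y$.
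\textbf{Task:} recover $y$.
\end{definition}

Maximum a posteriori estimation in this model is an instance of \eqref{eq:mrf}. We write $\err(\G)$ for the least error probability of any estimator, efficient or not.

\begin{remark}
The model of \citet{ke} has $f(t)=(1-2p)(-1)^t$ and a fixed label vector. For that potential fixed and random labels are equivalent, since one can flip labels at random and adjust $X$ and $z$ accordingly. Theorem~\ref{thm:twin}(b) shows why other potentials call for random labels.
\end{remark}

\section{Hypergraph Structural Properties and the Critical Exponent}

In this section we define the exponent $\alpha$ and introduce the combinatorial tools behind both bounds. Proofs omitted here are in Appendix~\ref{app:structure}.

\subsection{Hyperedge Expansion}

\begin{definition}[Hyperedge Expansion, after \citealp{ke}]
Let $\Hc$ be the set of $k$-subsets of $[n]$, called \emph{hypervertices}. For $U\subset\Hc$, let $\partial U$ be the set of hyperedges $h\cup h'\in\E$ with $h\in U$ and $h'\in\Hc\setminus U$. Then
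\[
\phi_\G:=\min_{\emptyset\ne U\subsetneq\Hc}\frac{|\partial U|}{\min(|U|,|\Hc\setminus U|)} .
\]
The \emph{expansion threshold} is $\phi^*(n,\epsilon):=\max\{\phi_\G:\G\text{ has $n$ vertices and }\err(\G)>\epsilon\}$.
\end{definition}

\begin{remark}
As printed, the boundary in \citet{ke} also includes non-edges, which would make $\phi_\G$ independent of $\E$. Their proofs count only hyperedges, and we follow that reading. We use none of their theorems.
\end{remark}

We bound the expansion of our examples by routing along paths, in the manner of \citet{jerrum}. Suppose that $[n]$ is divided into a bounded number of parts, each of size $1$ or at least $2m$, and that $\E$ is invariant under permutations within parts. The \emph{type} of a set is the list of its intersection sizes with the parts. Let $N_\tau$ be the number of hypervertices of type $\tau$. Two hypervertex types, possibly equal, are \emph{adjacent} if some hyperedge is the union of hypervertices of these types.

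\begin{lemma}[Routing]\label{lem:routing}
In this setting, fix a type $\tau_0$ and a number $D>0$. Suppose that every hypervertex type $\tau$ has a walk of positive length to $\tau_0$ in which each step $\sigma,\sigma'$ satisfies $N_\sigma N_{\sigma'}\gtrsim DN_\tau$. Then $\phi_\G\gtrsim D$.
\end{lemma}

\subsection{Gadgets and the Critical Exponent}

A gadget describes two labelings that differ on a few vertices, together with the hyperedges that fail to separate them.

\begin{definition}[Gadget]
A \emph{gadget} is a finite set $B$ with two distinct labelings $x,x'\in\{0,1\}^B$. A set $T\subset B$ with $|T|\le m$ is \emph{blind} if $|T|=m$ or $F_{|T|}(x(T))=F_{|T|}(x'(T))$. For $B\subset[n]$, the hypergraph $\G_n(B)$ consists of all $m$-sets $e\subset[n]$ for which $e\cap B$ is blind.
\end{definition}

Sets of size $m$ count as blind because a fixed gadget has only a bounded number of them.

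\begin{definition}[Critical Exponent]\label{def:alpha}
A \emph{walk} in a gadget is a sequence of subsets of size at most $k$ in which consecutive sets are disjoint and have a blind union. Its \emph{width} is the largest size of such a union. For $1\le|T|\le k$, let $w(T)$ be the least width of a walk from $T$ to a set with fewer than $|T|$ elements, or $\infty$ if there is none. Define
\[
\alpha(B):=\min_{T\subset B,\ 1\le|T|\le k}\big(k+|T|-w(T)\big),\qquad \alpha:=\max_{\text{gadgets }B}\alpha(B).
\]
\end{definition}

The formula compares the roughly $n^{k-|T|}$ hypervertices that meet $B$ in $T$ with a bottleneck of roughly $n^{m-w(T)}$ hyperedges. A finite $w(T)$ lies in $[|T|,m]$, so $\alpha(B)$ is either $-\infty$ or an integer in $[1-k,k]$.

\begin{lemma}[Expansion of Gadgets]\label{lem:gadget}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\alpha\ge1-k$, and $\alpha$ is attained by a gadget with at most $4m$ vertices. In particular, $\alpha$ is computable from the pattern of equal letters in $f$.
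\item[(b)] For such a gadget, $\phi_{\G_n(B)}\gtrsim n^\alpha$.
\item[(c)] For every gadget with $|B|\le n/2$, every hypergraph $\G\subset\G_n(B)$ on $[n]$ has $\phi_\G\le C|B|^mn^\alpha$.
\end{enumerate}
\end{lemma}

\subsection{Sunflower Closures}

The following construction belongs to the delta-system method \citep{furedi}. The covers and the vertex-by-vertex counting follow \citet{bradac}. We add a decomposition into blocks, which turns closures into linear identities.

\begin{definition}[Heavy and Light Sets]
Fix an integer \emph{scale} $L\ge2$. For a set $T$ with $1\le|T|<m$, greedily choose a maximal family of hyperedges $e\supset T$ whose \emph{petals} $e\setminus T$ are pairwise disjoint. If the family has at least $L$ members, $T$ is \emph{heavy}. Otherwise $T$ is \emph{light}, and $\cov(T)$ denotes the union of the petals.
\end{definition}

For light $T$, the set $\cov(T)$ is disjoint from $T$ and has at most $mL$ vertices. By maximality it meets every hyperedge containing $T$.

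\begin{definition}[Closures and Blocks]
For $\emptyset\ne A\subset e\in\E$, the \emph{closure} $\cl_e(A)$ is the smallest set $K$ with $A\subset K\subset e$ such that $\cov(T)\cap e\subset K$ for all light $T\subset K$. The \emph{blocks} of $e$ are the classes of vertices $v\in e$ with the same closure $\cl_e(v)$.
\end{definition}

\begin{lemma}[Properties of Closures]\label{lem:closure}
Let $\Lambda=2^mmL$ and $1\le j\le m-1$.
\begin{enumerate}
\item[(a)] Every closure $\cl_e(A)$ is heavy or equals $e$.
\item[(b)] For fixed $A$, there are at most $\Lambda^m$ distinct sets $\cl_e(A)$.
\item[(c)] For fixed $v$, at most $\Lambda^jn^{m-1-j}$ hyperedges $e\ni v$ have $|\cl_e(v)|>j$.
\item[(d)] The set $\cl_e(v)$ is a union of blocks. If $|\cl_e(v)|\le j$, the indicator vector of the block of $v$ is an integer combination of the indicators of at most $m$ heavy sets of size at most $j$.
\end{enumerate}
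\end{lemma}

\begin{proof}
(a) If $K=\cl_e(A)$ were light, then $\cov(K)$ would meet $e\setminus K$.

(b) The closure is built from $A$ by adding fewer than $m$ vertices, one at a time. Each new vertex lies in $\cov(T)$ for a light subset $T$ of the current set. This leaves at most $\Lambda$ candidates per step, and the candidates do not depend on $e$.

(c) There are at most $\Lambda^j$ choices for the first $j$ vertices added to $v$, and at most $n^{m-1-j}$ for the rest of $e$.

(d) If $v'\in\cl_e(v)$, then $\cl_e(v')\subset\cl_e(v)$, and $\cl_e(v')$ contains the block of $v'$. So $\cl_e(v)$ is the disjoint union of the block of $v$ and of blocks with strictly smaller closures. By induction on the size of the closure, the indicator of the block of $v$ is an integer combination of those of the sets $\cl_e(v')$ with $v'\in\cl_e(v)$. These sets are heavy by (a).
\end{proof}

\section{Lower Bounds for Exact Recovery}

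We now construct hypergraphs with large expansion on which no estimator succeeds.

\begin{theorem}[Failure at the Critical Exponent]\label{thm:lower}
There is a hypergraph with $\phi_\G\ge\kappa n^\alpha$ and $\err(\G)\ge\kappa$.
\end{theorem}

\begin{proof}
Take $\G_n(B)$ from Lemma~\ref{lem:gadget}(b). With probability $2^{1-|B|}$, the labels on $B$ are $x$ or $x'$. Reveal this event and all labels outside $B$. By blindness, every $X_e$ with $e\not\subset B$ has the same law in the two cases. Only the $X_e$ with $e\subset B$ and the $z_v$ with $v\in B$ remain informative. Their number is bounded and each has a bounded likelihood ratio, so every test errs with probability at least $\kappa$.
\end{proof}

The second construction trades error probability for expansion.

\begin{theorem}[Failure from Certificates]\label{thm:twin}
Suppose $c\le m-1$.
\begin{enumerate}
\item[(a)] For every integer $2m\le L\le\sqrt n$, there is a hypergraph with
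\[
\phi_\G\ge\kappa\, n^{k-c}L^c\qquad\text{and}\qquad \err(\G)\ge q\,2^{-2L-1}.
\]
\item[(b)] There is a hypergraph with $\phi_\G\ge\kappa n^{k-1}$ on which every estimator fails with probability at least $q$ for some fixed label vector.
\item[(c)] We have $\alpha\ge k-c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $t$ with $F_c(t)$ constant, and let $2m\le L\le n/4$. Divide $[n]$ into parts $\{a\},\{b\},H_0,H_1,Y$ with $|H_0|=|H_1|=L$. A \emph{certificate} consists of $t$ vertices of $H_1$ and $c-t$ vertices of $H_0$. An $m$-set is a hyperedge if it contains a certificate, or if it contains both or neither of $a,b$.

\emph{Error probability.} Suppose that $y=0$ on $H_0$, $y=1$ on $H_1$, and $y_a\ne y_b$. This has probability $2^{-2L-1}$. A hyperedge with a certificate has $t\le y(e)\le t+m-c$, and $f$ is constant on this range. Hence exchanging $y_a$ and $y_b$ changes no value $f(y(e))$. Only $z_a,z_b$ distinguish the two labelings, and the best test errs with probability $q^2+q(1-q)=q$.

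\emph{Expansion.} We apply Lemma~\ref{lem:routing}, with $\tau_0$ the type of $k$ vertices of $Y$.

If $c\le k$, let $\sigma$ be the type of a certificate together with $k-c$ vertices of $Y$. It is adjacent to every type. The walks $\tau,\sigma,\tau_0$ give $\phi_\G\gtrsim N_\sigma\asymp n^{k-c}L^c$.

If $c>k$, take a hyperedge made of $a$, a certificate and $m-1-c$ vertices of $Y$. Let $\sigma'$ be the type of $k$ of its certificate vertices, and $\sigma$ the type of the other half. Then
\[
N_{\sigma'}\asymp L^k,\qquad N_\sigma\asymp L^{c-k}n^{m-1-c}\le n^{k-1}.
\]
Put $D=N_\sigma\min(1,L^k/n^{k-1})$. A type containing both or neither of $a,b$ steps directly to $\tau_0$, and $N_{\tau_0}\gtrsim D$. Every other type $\tau$ has $N_\tau\le n^{k-1}$. Let $\tau_a$ be the type of $a$ with $k-1$ vertices of $Y$, and define $\tau_b$ likewise. Use the walk
\[
\tau,\tau_b,\sigma,\sigma',\tau_0\ \text{ if $\tau$ contains $a$},\qquad
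\tau,\tau_a,\tau_b,\sigma,\sigma',\tau_0\ \text{ if $\tau$ contains $b$}.
\]
The product of the two counts is $\asymp N_\tau n^{k-1}\gtrsim DN_\tau$ at the first step, and $\gtrsim Dn^{k-1}$ at every later step. Hence $\phi_\G\gtrsim D$. For $L\le\sqrt n$ we have $L^k\le n^{k-1}$, so $D\asymp n^{k-c}L^c$.

This proves (a). Taking $L=\lfloor n/4\rfloor$ gives $\phi_\G\gtrsim n^{k-1}$ in both cases, which proves (b). For (c), take $L=2m$. The two labelings above make $B=[n]\setminus Y$ a gadget of bounded size with $\G\subset\G_n(B)$. Lemma~\ref{lem:gadget}(c) then gives $n^{k-c}\lesssim n^\alpha$.
\end{proof}

\section{Exact Recovery at the Threshold}

In this section we show that the lower bounds are tight. Stage one reduces the possible label vectors to a short list, and stage two selects the true one. The basic step uses the node observations to learn about heavy sets.

\begin{lemma}[Reading a Heavy Set]\label{lem:read}
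If $T$ is heavy at scale $L$, the word $F_{|T|}(y(T))$ can be computed in polynomial time with error probability at most $Ce^{-\kappa L}$.
\end{lemma}

\begin{proof}
Fix $0\le i\le m-|T|$. For each of $L$ disjoint petals $P$, fix a pattern $b\in\{0,1\}^P$ with $i$ ones and set
\[
Z_P=X_{T\cup P}\prod_{v\in P}\frac{2(\one[z_v=b_v]-q)}{1-2q}.
\]
Given $y$, its mean is $2^{|P|}f(y(T)+i)$ if $y$ equals $b$ on $P$, and zero otherwise. So, given only the labels on $T$, the $Z_P$ are independent bounded variables with mean $f(y(T)+i)$. Round their average to the nearest value of $f$, and apply Hoeffding's inequality for each $i$.
\end{proof}

We call this \emph{reading} $T$. By \eqref{eq:linear}, a correct reading determines $y(T)\bmod\ell$ whenever $|T|\le\gamma$.

\subsection{Stage One: Inference up to a Short List}

The readings of small heavy sets form a linear system over $\F_\ell$. Expansion forces this system to have almost full rank.

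\begin{proposition}[Rank from Expansion]\label{prop:rank}
Suppose $\phi_\G\ge Cn^{k-\gamma}L^\gamma$, and let
\[
W=\{u\in\F_\ell^n: u(T)=0\text{ for all heavy $T$ with }|T|\le\gamma\}.
\]
Then $\dim W\le1$, and every nonzero $u\in W$ has more than $n/2$ nonzero entries.
\end{proposition}

\begin{proof}
Suppose that some $u\in W$ has $s\ge1$ nonzero entries and at least $n/(\ell+1)$ zero entries. Let $U=\{h\in\Hc:u(h)\ne0\}$. Hypervertices with exactly one nonzero entry lie in $U$, and those with none lie outside $U$. Hence $|\partial U|\ge\kappa\,\phi_\G\, s\,n^{k-1}$.

Every $e\in\partial U$ has $u(e)\ne0$, so some block of $e$ has nonzero sum. This block contains a vertex $v$ with $u_v\ne0$, and Lemma~\ref{lem:closure}(d) forces $|\cl_e(v)|>\gamma$. By Lemma~\ref{lem:closure}(c), $|\partial U|\le s\Lambda^\gamma n^{m-1-\gamma}$. For large $C$ the two bounds contradict each other.

So every nonzero $u\in W$ has fewer than $n/(\ell+1)$ zeros. A two-dimensional subspace contains $\ell+1$ lines, and each coordinate vanishes on at least one of them. One of these lines would have at least $n/(\ell+1)$ zeros, so $\dim W\le1$.
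\end{proof}

When $\gamma<c$, linear equations need not capture all the available information. The next result covers this case. It shows that positive expansion, however small, confines the uncertainty to a bounded set of vertices. The proof is in Appendix~\ref{app:recovery}.

\begin{proposition}[All but a Few Labels]\label{prop:few}
Suppose $c>k$, $\phi_\G>0$ and $2\le L\le n$. In polynomial time one can find a set $S$, depending only on $\G$ and $L$, with $|S|\le CL^{m+2}$, and recover all labels outside $S$ with probability at least $1-Ce^{-\kappa L}$.
\end{proposition}

\subsection{Stage Two: Selecting the True Labels}

\begin{theorem}[Recovery from Linear Equations]\label{thm:linear}
Let $e^{-\sqrt n}\le\epsilon\le1/n$. If $\phi_\G\ge Cn^{k-\gamma}\log^\gamma(1/\epsilon)$, then $y$ can be recovered in polynomial time with probability at least $1-\epsilon$.
\end{theorem}

\begin{proof}
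Let $L$ be a large constant multiple of $\lceil\log(1/\epsilon)\rceil$, and read all heavy sets of size at most $\gamma$. There are at most $n^m$ of them, so all readings are correct with probability at least $1-\epsilon/2$. Solve the resulting system over $\F_\ell$. By Proposition~\ref{prop:rank}, the solution set $y+W$ has at most $\ell$ members, and each wrong one differs from $y$ in more than $n/2$ places. Output the $0/1$ solution closest to $z$. By Hoeffding's inequality, the probability that a wrong $0/1$ member of $y+W$ is at least as close as $y$ is at most $\ell e^{-(1-2q)^2n/4}\le\epsilon/2$.
\end{proof}

\begin{theorem}[Recovery at the Critical Exponent]\label{thm:critical}
Suppose $c>k$ and $2\le L\le\log n$. If $\phi_\G\ge L^Cn^\alpha$, then $y$ can be recovered in time $2^{L^C}n^{O(1)}$ with probability at least $1-Ce^{-\kappa L}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:few}. For each hyperedge $e$ meeting $S$, let $T_e=\cl_e(e\cap S)$ at scale $L$. By Lemma~\ref{lem:closure}(b), there are at most $|S|^m\Lambda^m=L^{O(1)}$ distinct sets $T_e$. Those with fewer than $m$ vertices are heavy, and we read them. Then try all $2^{|S|}$ labelings of $S$, and output a completion that agrees with all these readings.

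With probability at least $1-Ce^{-\kappa L}$, the labels outside $S$ and the readings are all correct, so $y$ is accepted. Suppose that another completion $y'$ is accepted too. Let $B$ be the union of $S$ and all the sets $T_e$. It has $L^{O(1)}$ vertices, and the restrictions of $y,y'$ make it a gadget.

We claim that $e\cap B$ is blind for every $e\in\E$. This is clear if $e$ misses $S$ or if $T_e=e$. Otherwise
\[
F_{|T_e|}(y(T_e))=F_{|T_e|}(y'(T_e)),
\]
and $y,y'$ agree on $(e\cap B)\setminus T_e$. Fixing these further labels selects the same subword on both sides, which proves the claim.

Thus $\G\subset\G_n(B)$, and Lemma~\ref{lem:gadget}(c) gives $\phi_\G\le L^{O(1)}n^\alpha$. For large $C$ this is a contradiction.
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}[Expansion Threshold of Every Symmetric Potential]\label{thm:main}
Fix $m=2k\ge4$, a potential $f$, and $q\in(0,1/2)$.
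\begin{enumerate}
\item[(a)] If $c\le k+1$, then $\alpha=k-c$. Otherwise $\max(k-c,1-k)\le\alpha\le k-\gamma\le-1$.
\item[(b)] Some hypergraph has $\phi_\G\ge\kappa n^\alpha$ and $\err(\G)\ge\kappa$.
\item[(c)] If $c\le k+1$, or more generally if $\gamma=c$, then
\[
\phi^*(n,\epsilon)=\Theta\big(n^{k-c}\log^c(1/\epsilon)\big)\qquad\text{for }e^{-\sqrt n}\le\epsilon\le1/n .
\]
The upper bound is achieved in polynomial time.
\item[(d)] If $c>k$, then for every sequence $\rho_n\to\infty$, a polynomial-time algorithm that is given $\rho_n$ recovers $y$ with probability $1-o(1)$ on all hypergraphs with $\phi_\G\ge\rho_nn^\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Theorem~\ref{thm:lower}. Comparing it with Theorem~\ref{thm:linear} at $\epsilon=1/n$ gives $\alpha\le k-\gamma$. Together with Theorem~\ref{thm:twin}(c), Lemma~\ref{lem:gadget}(a) and Lemma~\ref{lem:period}, this proves (a).

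In (c), the upper bound is Theorem~\ref{thm:linear}. For the lower bound, note that $c=\gamma\le m-1$, and take $L=\lfloor\frac14\log_2(1/\epsilon)\rfloor$ in Theorem~\ref{thm:twin}(a). The error is at least $\frac q2\sqrt\epsilon>\epsilon$.

For (d), take $L=\lfloor\min(\rho_n,\log n)^{1/C}\rfloor$ in Theorem~\ref{thm:critical}.
\end{proof}

\begin{corollary}[Scope of the Ke--Honorio Condition]
The condition $\phi_\G=\Omega(n(\log n)^{1/(2m)})$ guarantees $\err(\G)=O(1/n)$ if and only if $c\ge m/2$. For worst-case labels and $m\ge6$, it does not guarantee vanishing error for any two-valued potential that is not a function of the parity.
\end{corollary}

\begin{proof}
If $c\ge k$, then $\gamma\ge k$, so $\phi_\G\ge C\log^kn$ already suffices by Theorem~\ref{thm:linear}. If $c<k$, Theorem~\ref{thm:twin}(a) with $L=\lfloor\frac14\log_2n\rfloor$ gives $\phi_\G\gtrsim n\log n$ and $\err(\G)\gtrsim n^{-1/2}$. Finally, a two-valued word that does not alternate has $c\le m-1$, so Theorem~\ref{thm:twin}(b) applies.
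\end{proof}

\section{Examples of Potentials and Their Thresholds}

In the table below, $f(t)$ is any injective function of the quantity in the second column. Every row has $\gamma=c$, so Theorem~\ref{thm:main}(c) applies. For the truncated Potts potential this is because the words $F_c(t)$ are all distinct: only one is constant, and each ordered pair of unequal adjacent letters occurs once in $f$. The other rows have $c\le k+1$.

\begin{center}
\begin{tabular}{llll}
\toprule
Potential & Depends on & $c$ & $\phi^*(n,1/n)$, up to constants\\
\midrule
Conjunction & $\one[t=m]$ & $1$ & $n^{k-1}\log n$\\
Potts & $\one[t\in\{0,m\}]$ & $2$ & $n^{k-2}\log^2n$\\
Truncated Potts, $1\le Q<k$ & $\min(t,m-t,Q)$ & $2Q$ & $n^{k-2Q}\log^{2Q}n$\\
Quota, $1\le r\le k$ & $\one[t\ge r]$ & $r$ & $n^{k-r}\log^rn$\\
Majority with ties reported & $\operatorname{sign}(t-k)$ & $k+1$ & $n^{-1}\log^{k+1}n$\\
\bottomrule
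\end{tabular}
\end{center}

Parity has $c=m$ and $\gamma=m-1$, so it attains the smallest possible exponent $\alpha=1-k$. The next example shows that the certificate size alone does not determine $\alpha$. Both propositions below are proved in Appendix~\ref{app:examples}.

\begin{proposition}[Two Competing Periods]\label{prop:periods}
Let $k\ge3$. Suppose that $f(0),\dots,f(k)$ alternates between two values, and that $f(k-1),\dots,f(m)$ cycles through three distinct values. Then $c=m$ and $\alpha=-1$.
\end{proposition}

One might hope that Theorem~\ref{thm:main}(d) extends to $c\le k$, so that logarithms would be needed only for polynomially small error. This is false.

\begin{proposition}[A Logarithm at Constant Error]\label{prop:potts}
For the Potts potential of order $6$, which has $\alpha=1$, there is a hypergraph with $\phi_\G\gtrsim n\log n$ and $\err(\G)\ge q/5$.
\end{proposition}

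\begin{remark}
If $c\le k$ and the error is only required to tend to zero, our results place the threshold between $n^{k-c}$ and $n^{k-c}\log^cn$. We do not determine the power of the logarithm under this weaker requirement.
\end{remark}

\appendix

\section{Proofs of the Structural Properties}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:routing}]
Fix $U\subset\Hc$, and say that two hypervertices are \emph{separated} if exactly one lies in $U$. Let $\delta(\sigma,\sigma')$ be the probability that independent uniform hypervertices $h,h'$ of types $\sigma,\sigma'$ are separated. The function $\delta$ satisfies the triangle inequality.

Let $\sigma,\sigma'$ be adjacent. All sets of type $\sigma+\sigma'$ are hyperedges. Comparing binomial coefficients in each part shows that their number $M$ satisfies $M\gtrsim N_\sigma N_{\sigma'}$. The union of a uniform \emph{disjoint} pair of types $\sigma,\sigma'$ is uniform among these hyperedges. So such a pair is separated with probability at most $|\partial U|/M$.

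Given independent $h,h'$, choose $g,g'$ of types $\sigma,\sigma'$ uniformly subject to
\[
h\cap g'=g'\cap g=g\cap h'=\emptyset .
\]
This is possible because the large parts have at least $2m$ vertices, and no singleton part occurs in both types. By symmetry, each of $(h,g')$, $(g,g')$ and $(g,h')$ is a uniform disjoint pair. If $h,h'$ are separated, so is one of these three pairs. Therefore
\[
\delta(\sigma,\sigma')\le\frac{3|\partial U|}{M}\lesssim\frac{|\partial U|}{N_\sigma N_{\sigma'}} .
\]

The number of types is bounded, so the given walks can be shortened to bounded length. The triangle inequality gives $N_\tau\,\delta(\tau,\tau_0)\lesssim|\partial U|/D$ for every $\tau$. Each hypervertex is separated from at least $\min(|U|,|\Hc\setminus U|)$ others. Averaging over the hypervertices of type $\tau_0$, we obtain
\[
\min(|U|,|\Hc\setminus U|)\le\sum_\tau N_\tau\,\delta(\tau,\tau_0)\lesssim\frac{|\partial U|}{D}.\qedhere
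\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
(a) Take a gadget on $m+1$ vertices in which $x'$ is obtained from $x$ by exchanging the unequal labels of two vertices $a,b$. A set containing both or neither of $a,b$ is blind, so it steps to $\emptyset$ if its size is at most $k$. If $T$ contains $a$ but not $b$, split $B\setminus\{b\}$ into $k$-sets $A\ni a$ and $A'$, and use the walk $T,\{b\},A,A',\emptyset$. The remaining case is symmetric. All $w(T)$ are finite, so $\alpha\ge1-k$.

In any gadget, the vertices come in four kinds according to the pair $(x_v,x'_v)$. Record a set by its vector of four counts. Blindness depends only on this vector. A set with vector $\tau$ can step to some set with vector $\tau'$ exactly when $\tau+\tau'$ is blind and is at most the vector of $B$ in each coordinate. The entries of $\tau+\tau'$ are at most $m$. Hence capping the number of vertices of each kind at $m$ does not change $\alpha(B)$.

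(b) Apply Lemma~\ref{lem:routing} to the singletons of $B$ and the part $[n]\setminus B$. The types are the sets $T\subset B$ with $|T|\le k$, and $N_T\asymp n^{k-|T|}$. Walks of types are the walks of Definition~\ref{def:alpha}.

From a nonempty $T$, follow optimal walks to successively smaller sets until $\emptyset$ is reached. The combined walk has width at most $k+|T|-\alpha$. So each of its steps satisfies
\[
N_\sigma N_{\sigma'}\gtrsim n^{m-(k+|T|-\alpha)}\asymp n^\alpha N_T .
\]
For $T=\emptyset$, the one-step walk $\emptyset,\emptyset$ satisfies the same bound because $\alpha\le k$.

(c) Let $T$ attain the minimum in $\alpha(B)$, and put $w=w(T)$. Let $\mathcal U$ consist of $T$ and all sets reachable from $T$ by walks of width less than $w$. By the definition of $w$, we have $\emptyset\notin\mathcal U$. Let $U=\{h\in\Hc:h\cap B\in\mathcal U\}$. Since $|B|\le n/2$, we have $|U|\gtrsim n^{k-|T|}$ and $|\Hc\setminus U|\gtrsim n^k$.

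If $e\in\partial U$, the blind set $e\cap B$ splits into a member and a non-member of $\mathcal U$, each of size at most $k$. This forces $|e\cap B|\ge w$. If $w=\infty$, then $\phi_\G=0$. Otherwise $|\partial U|\le|B|^wn^{m-w}$, and
\[
\phi_\G\le C|B|^mn^{m-w-(k-|T|)}=C|B|^mn^{\alpha(B)}\le C|B|^mn^\alpha .\qedhere
\]
\end{proof}

\section{Proof of Recovery of All but a Few Labels}\label{app:recovery}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Since $c>k$, Lemma~\ref{lem:period} gives $\gamma\ge k+1$. We first work at a single scale $L$. Call a vertex $v$ \emph{solitary} if, in some hyperedge $e$, its block is $\{v\}$ and $|\cl_e(v)|\le k+1$. The \emph{pair graph} on $[n]$ has the heavy $2$-sets as its edges. A component of the pair graph is \emph{exceptional} if it has fewer than $L$ vertices and no solitary vertex. Let $S_L$ be the union of the exceptional components. It is computable from $\G$ in polynomial time.

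\medskip\noindent\emph{Step 1: each label outside $S_L$ can be estimated with error at most $Ce^{-\kappa L}$.}
If $v$ is solitary, Lemma~\ref{lem:closure}(d) lets us compute $y_v\bmod\ell$, and hence $y_v$, from at most $m$ readings. Reading a heavy pair tells us whether its two labels agree, because $1$ is not congruent to $0$ or $2$ modulo $\ell$.

Let $v\notin S_L$. If its component has fewer than $L$ vertices, it contains a solitary vertex, and we read the pairs along a path from that vertex to $v$. Otherwise take a subtree with $L$ vertices that contains $v$, and read its pairs. This leaves two complementary labelings of the subtree, and we choose the one closer to $z$. In both cases the error is at most $(L+m)Ce^{-\kappa L}+e^{-(1-2q)^2L/2}$, which has the required form.

\medskip\noindent\emph{Step 2: $|S_L|\le CL^{m+2}$.}
Draw an arc from an exceptional component $K$ to another one $K'$ if $\cl_e(v)$ meets $K'$ for some $v\in K$ and some hyperedge $e\ni v$. By Lemma~\ref{lem:closure}(b), all out-degrees are at most $\Delta=Lm\Lambda^m$. Every subgraph then has a component joined to at most $2\Delta$ others.

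Suppose that there are at least $k(2\Delta+1)$ exceptional components. A greedy choice gives $K_1,\dots,K_k$ with no arcs between them. Let
\[
U=\big\{\{v_1,\dots,v_k\}:v_i\in K_i\text{ for all }i\big\}.
\]
This is a nonempty proper subset of $\Hc$. We show that $\partial U=\emptyset$, which contradicts $\phi_\G>0$.

Let a hyperedge $e$ contain $h=\{v_1,\dots,v_k\}\in U$. The closure $\cl_e(v_i)$ contains no other $v_j$, so it has at most $k+1$ vertices. Since $v_i$ is not solitary, its block contains a second vertex, which lies in $e\setminus h$. The blocks of $v_1,\dots,v_k$ are distinct, and $|e\setminus h|=k$. So these blocks are pairs $\{v_i,v_i'\}$ that partition $e$.

Now $\cl_e(v_i)$ is a union of blocks and contains no other $v_j$, so it equals $\{v_i,v'_i\}$. As $m\ge4$, this pair is not $e$, and it is heavy by Lemma~\ref{lem:closure}(a). Thus $v_i'\in K_i$ for all $i$, which means $e\setminus h\in U$. Hence $\partial U=\emptyset$, and we conclude that $|S_L|\le Lk(2\Delta+1)\le CL^{m+2}$.

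\medskip\noindent\emph{Step 3: combining the scales.}
Put $S=S_L$, and consider the scales $L,2L,4L,\dots$ that are at most $n$. Estimate each $v\notin S$ by Step~1, at the largest of these scales $L'$ for which $v\notin S_{L'}$. If $2L'\le n$, all vertices handled at scale $L'$ lie in $S_{2L'}$. Otherwise there are at most $n<2L'$ of them. By Step~2, at most $C(L')^{m+2}$ vertices are handled at scale $L'$ in either case. The total error probability is at most
\[
\sum_{i\ge0}C(2^iL)^{m+2}e^{-\kappa2^iL}\le C'e^{-\kappa L/2}.\qedhere
\]
\end{proof}

\section{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:periods}]
Adjacent letters of $f$ differ, so $c=m$, and $\alpha\le-1$ by Theorem~\ref{thm:main}(a). The two periods give
\[
F_{k+2}(0)=F_{k+2}(2),\qquad F_{k+2}(k-1)=F_{k+2}(k+2).
\]
Take a gadget with three \emph{up} vertices, where $(x_v,x'_v)=(0,1)$, three \emph{down} vertices, where $(x_v,x'_v)=(1,0)$, and $k$ unchanged vertices of each label. A set with equally many ups and downs is blind. By the display, so are two ups with $k$ zeros, and three ups with $k-1$ ones.

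Let $T$ be a nonempty set of size at most $k$ whose numbers of ups and downs differ by $d\le\min(3,|T|)$. If $d=0$, it steps to $\emptyset$. If it has more downs, it steps to a set of $d$ ups. If it has more ups, it steps to $d$ downs and then to $d$ ups. These steps have width at most $|T|+k$. From there we use the walks
\begin{gather*}
3\text{ ups}\to k-1\text{ ones}\to\emptyset,\qquad 2\text{ ups}\to k\text{ zeros}\to\emptyset,\\
1\text{ up}\to1\text{ down}\to(1\text{ up and }k-1\text{ ones})\to2\text{ ups},
\end{gather*}
which have width at most $k+2$. Hence $w(T)\le k+|T|+1$ for all $T$, and $\alpha\ge-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potts}]
Let $H$ be a set of $L=\lfloor\frac12\log_2n\rfloor$ vertices, and let $\bar H=H\cup\{a_+,a_-\}$ with two further vertices. Let $\Sigma$ be the set of maps $s:\bar H\to\{-1,+1\}$ with $s(a_\pm)=\pm1$ and $|\sum_{i\in H}s(i)|\le L^{2/3}$. Reserve a vertex $v_s\notin\bar H$ for each $s\in\Sigma$. This uses at most $\sqrt n$ vertices. A $6$-set $e$ is a hyperedge if, for every $v_s\in e$, the map $s$ takes both signs on $e\cap\bar H$.

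\emph{Error probability.} With probability $1/4-o(1)$, the restriction of $2y-1$ to $\bar H$ equals some $s\in\Sigma$. Every hyperedge through $v_s$ then contains both labels, whatever the label of $v_s$. Only $z_{v_s}$ carries information about this label, so $\err(\G)\ge q/5$.

\emph{Common pairs.} We claim that for any $s_1,s_2,s_3\in\Sigma$, at least $\kappa L$ pairs in $\bar H$ receive both signs from each of the three maps. Give $i\in H$ the pattern $(s_1(i),s_2(i),s_3(i))$. Call a pattern \emph{frequent} if it occurs at least $\eta L$ times, where $\eta>0$ is a small constant. If $\pm(1,1,1)$ is frequent, pair its vertices with $a_\mp$. If two opposite patterns are frequent, pair their vertices with each other.

Otherwise the frequent patterns are, up to sign, distinct members of the linearly independent triple $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$. They cover all but $8\eta L$ vertices of $H$. For small $\eta$, the sum of the patterns of all vertices then has norm $\gtrsim L$. This contradicts the definition of $\Sigma$, and the claim follows.

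\emph{Expansion.} Call a hypervertex \emph{ordinary} if it has no reserved vertex. Any other hypervertex $h$ contains at most three reserved vertices. Take a pair $P$ given by the claim for their maps, and complete $P\setminus h$ to a triple using unreserved vertices outside $\bar H\cup h$. At least one vertex is added, and the map $P\mapsto P\setminus h$ is at most four-to-one. So $h$ forms a hyperedge with at least $d=\kappa nL$ ordinary hypervertices.

Let $U\subset\Hc$. Passing to the complement if necessary, assume that $U$ contains at most half of the ordinary hypervertices. Say it has $u_0$ ordinary members and $u_1$ others. The unreserved vertices span a complete hypergraph, so Lemma~\ref{lem:routing} with one part gives $|\partial U|\gtrsim n^3u_0$. Each hyperedge has $20$ ordered splittings into halves, so also $|\partial U|\ge u_1(d-u_0)/20$.

If $u_0\ge d/2$, the first bound gives $|\partial U|\gtrsim d|\Hc|$. Otherwise the two bounds give $|\partial U|\gtrsim d(u_0+u_1)$. In both cases $|\partial U|\gtrsim d|U|$, so $\phi_\G\gtrsim n\log n$.
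\end{proof}

\end{document}
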